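# Latent Gaussian Graphical Models with Rare Variables: Sample Complexity and Recovery without Co-occurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Gaussian copula models are a standard way to learn a graph on $d$ variables of mixed type. Their guarantees assume that no category is rare, although many binary variables in health records are. Estimating a vanishing latent correlation from the joint table of two indicators of prevalence $p$ takes about $p^{-2}$ observations. We determine how many observations the graph requires. For arbitrary unknown margins, one estimator built on fourfold tables attains the optimal sample size $n$ of each individual model, up to a factor of order $d^2\log(nd)$. The proof rests on a dimension-free subadditivity inequality for the Hellinger distance. For rare indicators, this gives the exact exponent of $1/p$. We then show that co-occurrences are often unnecessary. On a random $s$-regular graph with random weights, $s+2$ continuous variables suffice to recover all edges among the remaining rare variables from $\mathrm{poly}(d)/p$ observations. In fixed dimension, a single case of each rare variable is asymptotically enough. For a class of locally tree-like graphs of arbitrarily high dimension, recovery has a sharp threshold at $n=(\log d)/p$, attained in polynomial time.

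## 1. Introduction

Undirected graphical models describe which variables remain dependent once all others are accounted for. In biomedical applications, the variables rarely share a type, and laboratory measurements are recorded next to counts, ratings and diagnoses.

The latent Gaussian copula model treats each such variable as a monotone function of one coordinate of a Gaussian vector. For continuous data, rank correlations estimate the latent graph at the Gaussian rate (Liu et al., 2012; Xue and Zou, 2012), and so do normal scores (Zhao, 2026). Fan et al. (2017) added binary variables, and Quan et al. (2018) and Feng and Ning (2019) added ordinal ones. Göbler et al. (2022) covered all these types at once through polychoric and polyserial correlations. See also Lee and Gu (2026) for a latent class extension, and Hothorn (2024) for a numerical comparison with full likelihood.

The usual strategy is to estimate each latent correlation from its own pair of variables and then invert the resulting matrix. The guarantees of Fan et al. and Göbler et al. assume that the latent thresholds stay bounded, so that no category becomes rare. The UK Biobank analysis of Göbler et al. shows what this leaves out. Of its 712 variables, 665 are binary, and many record rare conditions. The authors discard indicators whose minority class falls below 25%, 2% or 1%, and the estimated edges change with the cutoff.

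There seems to be a good reason to discard such variables. Two independent conditions of prevalence $p$ first occur together after about $p^{-2}$ observations. Until then, their table cannot tell independence from strong negative dependence. This argument concerns one table, however. It does not say what the full data reveal about a sparse graph. That is the question we study, with the following results.

- **Reduction to fourfold tables.** The squared Hellinger distance between two models with common margins is at most a constant times a sum over pairs of variables, with one $2\times2$ table per pair. The constant depends on neither the dimension nor the margins (Theorem 3.1).
- **Sample complexity of each model.** A single estimator is nearly optimal for every correlation matrix and all margins (Theorem 3.2). For rare indicators, we obtain the exact exponent of $1/p$ (Corollary 3.3).
- **Recovery without co-occurrences.** Under an expansion condition, the correlations with a few continuous variables determine the whole sparse precision matrix (Theorem 4.2). The sample size is then linear in $1/p$ (Theorem 4.3).
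- **A sharp threshold.** For locally tree-like graphs with enough continuous variables, the graph can be learned essentially as soon as every rare variable has been seen (Theorem 4.4).

Several ingredients have precedents. Daskalakis and Pan (2017) proved Hellinger subadditivity for Bayesian networks, using a factorization that thresholded Gaussians lack. Devroye et al. (2018) determined the distance between fully observed Gaussians. We split independent noise off a Gaussian vector, as Barber and Kolar (2018) did to study its signs.

The closest work to Theorem 4.2 is graph quilting (Vinci et al., 2019), which recovers a superset of the edges among variables never observed together. Our condition gives exact recovery. The proof uses the link between covariance minors and disjoint paths (Sullivant et al., 2010), which also underlies the covariance queries of Lugosi et al. (2021). Related path conditions identify networks of known topology (Hendrickx et al., 2019) and sparse causal effects (Pfister and Peters, 2022). Anandkumar et al. (2013) used expansion to single out the sparsest vectors of a subspace. Anandkumar and Valluvan (2013) used local tree approximations to learn graphs with hidden nodes.

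Section 2 introduces the model. Section 3 treats arbitrary margins, Section 4 treats rare variables, and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2. Background and model set-up

**Definition 2.1 (latent Gaussian copula model).** Let $Z\sim N(0,\Sigma)$, where $\Sigma$ is a $d\times d$ correlation matrix, and let $X_j=g_j(Z_j)$ for unknown nondecreasing functions $g_j$. We write $P_\Sigma$ for the law of $X$, suppressing the margins. The latent graph $G(\Sigma)$ joins $j\ne k$ when $\Omega_{jk}\neq0$, where $\Omega=\Sigma^{-1}$.

We observe $n$ independent copies of $X$. The parameter space $\mathcal M=\mathcal M(\kappa,\beta)$ consists of the correlation matrices with eigenvalues in $[1/\kappa,\kappa]$ and with $|\Omega_{jk}|\ge\beta$ on every edge. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\kappa$ unless stated otherwise. The spectral norm is $\|\cdot\|$, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

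Let $F_j$ be the distribution function of $X_j$. Its thresholds are
$$\Gamma_j=\{\Phi^{-1}(F_j(x)):0<F_j(x)<1\}.$$
A binary variable has one threshold, and a continuous variable has $\Gamma_j=\mathbb R$. Let $\Pi(\tau,\rho)$ be the $2\times2$ table obtained by cutting a standard bivariate normal vector with correlation $\rho$ at $\tau=(\tau_1,\tau_2)$. Define
$$h_{jk}(\Sigma,\Sigma')=\sup_{\tau\in\Gamma_j\times\Gamma_k}H\big(\Pi(\tau,\Sigma_{jk}),\Pi(\tau,\Sigma'_{jk})\big).$$

A lower bound for an individual $\Sigma$ must exclude estimators that simply guess $G(\Sigma)$. We do this in the spirit of one-sided inference (Donoho, 1988). Fix any real-valued function $\operatorname{size}(G)$, such as the number of edges.

**Definition 2.2 (rivals and parsimony).** The rivals of $\Sigma\in\mathcal M$ are
$$\mathcal A(\Sigma)=\{\Sigma'\in\mathcal M:\ G(\Sigma')\ne G(\Sigma),\ \operatorname{size}G(\Sigma')\le\operatorname{size}G(\Sigma)\}.$$
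An estimator returns a graph or abstains. It is *parsimonious* if, for every $\Sigma\in\mathcal M$ and all margins, it has probability at most $1/4$ of returning a wrong graph whose size is at least that of the true graph.

Any estimator that is correct with probability $3/4$ throughout the model is parsimonious.

In the *rare setting*, $[d]=R\cup Q$. Variables in $R$ are binary with prevalences $p_j=P(X_j=1)$, and variables in $Q$ are continuous. As in Göbler et al., a pair of variables falls into one of three cases.

- *Case I:* both are continuous.
- *Case II:* one is binary and one is continuous.
- *Case III:* both are binary.

## 3. Sample complexity for arbitrary margins

### 3.1 Reduction to fourfold tables

Bivariate margins are not sufficient statistics in this model. Nevertheless, they control all the information in the data.

**Theorem 3.1.** *Let $\Sigma,\Sigma'$ be correlation matrices whose eigenvalues are at least $1/\kappa$. For every dimension and every choice of common margins,*
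$$H^2(P_\Sigma,P_{\Sigma'})\le C\sum_{j<k}h_{jk}^2(\Sigma,\Sigma').$$

The variables may have infinitely many levels, atoms or arbitrarily rare categories. No upper bound on the eigenvalues is needed.

### 3.2 Estimating the graph

Let $\hat\Pi_{jk}(x,y)$ be the empirical table of the events $\{X_j\le x\}$ and $\{X_k\le y\}$. Put $\hat\tau=(\Phi^{-1}\hat F_j(x),\Phi^{-1}\hat F_k(y))$, where $\hat F_j$ is the empirical distribution function and infinite values are allowed.

**Definition 3.1 (box estimator).** Fix $\alpha\in(0,1/4]$, and let $r_n=C_0\sqrt{\log(nd/\alpha)/n}$ for a sufficiently large $C_0(\kappa)$. Retain every $\Sigma'\in\mathcal M$ such that
$$H\big(\hat\Pi_{jk}(x,y),\Pi(\hat\tau,\Sigma'_{jk})\big)\le r_n\qquad\text{for all }j<k\text{ and }x,y\in\mathbb R.$$
If exactly one retained graph has minimal size, return it. Otherwise abstain.

The difficulty of a model is measured by
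$$\delta(\Sigma)=\inf_{\Sigma'\in\mathcal A(\Sigma)}\max_{j<k}h_{jk}(\Sigma,\Sigma').$$

**Theorem 3.2.** *Let $\Sigma\in\mathcal M$, with arbitrary margins.*

*(a) The box estimator is parsimonious. It returns $G(\Sigma)$ with probability at least $1-\alpha$ whenever $n\ge C\log(nd/\alpha)/\delta(\Sigma)^2$.*

*(b) If a parsimonious estimator returns $G(\Sigma)$ with probability at least $3/4$, then*
$$n\ge\frac{c}{\inf_{\Sigma'\in\mathcal A(\Sigma)}\sum_{j<k}h_{jk}^2(\Sigma,\Sigma')}\ge\frac{c}{d^2\delta(\Sigma)^2}.$$
*This holds even if the estimator knows the margins.*

### 3.3 The exponent for rare variables

In the rare setting, define
$$e_{jk}(\Sigma,\Sigma')=\begin{cases}0&\text{in Case I},\\ 1&\text{in Case II},\\ 2/\{1+\max(\Sigma_{jk},\Sigma'_{jk})\}&\text{in Case III},\end{cases}$$
and
$$e(\Sigma)=\sup_{\Sigma'\in\mathcal A(\Sigma)}\ \min_{jk:\,\Sigma'_{jk}\ne\Sigma_{jk}}e_{jk}(\Sigma,\Sigma').$$

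**Corollary 3.3.** *Fix $d$, $\epsilon>0$ and $\Sigma\in\mathcal M$ with at least one rival. Let all prevalences equal $p$, with $p$ sufficiently small. The box estimator with $\alpha=1/4$ returns $G(\Sigma)$ with probability at least $3/4$ if $n\ge p^{-e(\Sigma)-\epsilon}$. No parsimonious estimator does so if $n\le p^{-e(\Sigma)+\epsilon}$.*

This gives a dichotomy. If some rival agrees with $\Sigma$ in all Case I and Case II entries, then $e(\Sigma)\ge2/(2-1/\kappa)>1$, and the full likelihood cannot avoid a superlinear cost in $1/p$. Otherwise $e(\Sigma)\le1$. The next section shows that the second alternative can hold even when nearly all variables are rare.

## 4. Recovery without co-occurrences

We now work in the rare setting and take $\operatorname{size}(G)=\sum_{j\in R}\deg(j)$. Write $\|A\|_Q=\max_{j\in[d],\,a\in Q}|A_{ja}|$.

### 4.1 Cases I and II

For $a\in Q$, let $\hat Z_{ia}$ be the expected standard normal order statistic corresponding to the rank of $X_{ia}$. Let $N_j$ be the number of observations with $X_{ij}=1$. For $q\in(0,1)$, put $M(q)=\phi(\Phi^{-1}(1-q))/q$, the mean of the upper $q$-tail of $N(0,1)$.

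**Definition 4.1 (estimator of the continuous columns).** For distinct $a,b\in Q$ and for $j\in R$, set $\hat\Sigma_{aa}=1$ and
$$\hat\Sigma_{ab}=\frac1n\sum_{i=1}^n\hat Z_{ia}\hat Z_{ib},\qquad \hat\Sigma_{ja}=\frac{1}{N_jM(N_j/n)}\sum_{i:X_{ij}=1}\hat Z_{ia},$$
each clipped to $[-1,1]$.

The second formula is the classical biserial estimator applied to scores. Göbler et al. use a Winsorized version. Here the scores must not be truncated, because the cases lie far in the tails.

Let $\nu=\min_{j\in R}N_j\log(n/N_j)$ if $1\le N_j\le n/2$ for all $j\in R$, and let $\nu=0$ otherwise. Our estimators abstain when $\nu=0$.

**Lemma 4.1.** *There is a universal $C_1$ such that, for $n\ge3$ and all margins, the following holds with probability at least $1-\alpha$. Either $\nu=0$ or*
$$\|\hat\Sigma-\Sigma\|_Q\le\varepsilon_n:=C_1\sqrt{\frac{\log(d/\alpha)+\log\log n}{\nu}}.$$

### 4.2 Estimating the precision matrix without Case III

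For a vertex set $U$, let $\partial U$ be the set of vertices outside $U$ that have a neighbor in $U$.

**Assumption 4.1 (expansion).** Every $U\subseteq R$ with $|U|\ge2$ satisfies $|\partial U|>\max_{j\in U}\deg(j)$.

Let $s$ be the largest degree of a vertex in $R$. For $S\subseteq[d]$, let $r(S)$ be the maximal number of vertex-disjoint paths from $S$ to $Q$, where a single vertex counts as a path. Define
$$\gamma(\Sigma)=\min_{1\le|S|\le s+1}\ \max\big\{|\det\Sigma_{S_0Q_0}|:\ S_0\subseteq S,\ Q_0\subseteq Q,\ |S_0|=|Q_0|=r(S)\big\},$$
with the empty determinant equal to one.

Every $\Sigma$ with graph $G$ is the correlation matrix of $(I-A)^{-1}$, where $A$ holds the partial correlations on the edges. "Almost every $\Sigma$" refers to Lebesgue measure on these edge weights.

**Theorem 4.2.** *Let $G$ satisfy Assumption 4.1.*

*(a) Almost every $\Sigma$ with graph $G$ has $\gamma(\Sigma)>0$.*

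*(b) Let $\Sigma,\Sigma'$ be correlation matrices with eigenvalues in $[1/\kappa,\kappa]$. Suppose that $G(\Sigma)=G$, $\gamma(\Sigma)>0$ and $\operatorname{size}G(\Sigma')\le\operatorname{size}G$. Then*
$$\|\Omega'-\Omega\|\le C(\kappa,s)\,\frac{d^{3/2}}{\gamma(\Sigma)}\,\|\Sigma'-\Sigma\|_Q.$$

Thus almost every such $\Sigma$ is the unique sparsest completion of its continuous columns. The competing graph need not satisfy the assumption or have bounded degree. A rare variable need not have any continuous neighbor.

**Definition 4.2 (completion estimator).** Among all $\Sigma'\in\mathcal M$ with $\|\Sigma'-\hat\Sigma\|_Q\le\varepsilon_n$, choose one whose graph has minimal size, and call that graph $\hat G$.

**Theorem 4.3.**

*(a) Fix $\Sigma\in\mathcal M$ with $\gamma(\Sigma)>0$ whose graph satisfies Assumption 4.1, and take $\alpha=1/\log n$. As $n\to\infty$, uniformly over the prevalences and the continuous margins,*
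$$P\big(\hat G\ne G(\Sigma)\ \text{ and }\ 1\le N_j\le n/2\text{ for all }j\in R\big)\to0.$$

*(b) Fix $s\ge4$. Let $G$ be a uniformly random $s$-regular graph on $d$ vertices, and let $|Q|\ge s+2$. Draw the edge weights independently from a fixed bounded density on $\{x:\beta\le|x|\le1/(2s)\}$. Let all prevalences lie in $[p,1/4]$, and take $\kappa=3$ and $\alpha=1/d$. There is a constant $K$, depending only on $s$, $\beta$ and the density, such that*
$$n\ge d^K/p\quad\Longrightarrow\quad P(\hat G=G)\to1\qquad\text{as }d\to\infty.$$
*The convergence is uniform in $p$ and the margins.*

In part (a), suppose all prevalences equal $p$ and let $np$ tend to infinity slowly. Every condition is then observed. A given pair occurs together with probability at most $p^{2/(1+\Sigma_{jk})+o(1)}$ per subject. So with high probability no subject has two conditions, and yet every edge between them is recovered.

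The number of continuous variables in part (b) has the right order for determining $\Omega$. The continuous columns have fewer than $|Q|d$ free entries, while the model has $sd/2$ parameters. Hence $|Q|>s/2$ is necessary for generic identification.

### 4.3 A sharp threshold in high dimensions

The polynomial factor in $d$ disappears when continuous variables are spread through a locally tree-like graph. Let $\mathcal T\subseteq\mathcal M$ consist of the matrices whose graph has the following properties:

- All degrees are at most $s$.
- There is no cycle of length at most $g$.
- Every rare vertex lies on a path of length at most $L$ between two continuous vertices.

**Theorem 4.4.** *Fix $\kappa,\beta,s,L$, and let $g$ be a sufficiently large constant depending on them. Suppose that $\mathcal T$ is nonempty, $d\to\infty$, $\log|R|\sim\log d$, and all prevalences equal $p\to0$. Fix $\epsilon\in(0,1)$.*

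*(a) If $n\ge(1+\epsilon)(\log d)/p$, a polynomial-time estimator recovers the graph with probability tending to one, uniformly over $\mathcal T$ and the continuous margins.*

*(b) If $n\le(1-\epsilon)(\log d)/p$, the worst-case success probability over $\mathcal T$ of every estimator tends to zero.*

No relation between $d$ and $p$ is assumed, so $d$ may be much larger than $n$. The estimator fills in each Case III entry by a ratio of two Case II estimates and then solves one linear program per vertex.

## 5. Conclusion

The cost of a rare variable depends on the graph around it. Fourfold tables determine that cost for all margins. When the continuous columns identify the graph, the cost is linear in $1/p$, whereas estimating a vanishing Case III correlation from its own table has quadratic cost.

The bounds of Theorem 3.2 can differ by a factor of order $d^2\log(nd)$. Assumption 4.1 is sufficient, and we do not claim it is necessary. The estimators in Definitions 3.1 and 4.2 are exhaustive searches, and only Theorem 4.4 carries a computational guarantee. Finally, the results are theoretical. The single-case statement relies on Gaussian tails and on an error that decays roughly like $(\log n)^{-1/2}$, so it should not be read as a practical sample size.

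## Supplementary Materials

### S1. Bivariate preliminaries

Fix distinct $\rho_0,\rho_1\in[-1+1/\kappa,1-1/\kappa]$, and put $b=|\rho_1-\rho_0|$. Let $S_\rho$ be the $2\times2$ correlation matrix with off-diagonal entry $\rho$. For $\tau\in\mathbb R^2$, let $\phi_\rho$ be the $N(0,S_\rho)$ density at $\tau$, and let $\mu_\rho$ be the smallest cell of $\Pi(\tau,\rho)$. Put
$$a(\rho)=S_\rho^{-1}\tau,\qquad A_\rho=(1+|a_1|)(1+|a_2|).$$
A subscript $i\in\{0,1\}$ on $\phi$, $\mu$ or $A$ stands for $\rho_i$. Define
$$\psi_i(\tau)=\frac{\phi_i}{A_i}\min(1,bA_i)^2,\qquad \Delta=\Big|\int_{\rho_0}^{\rho_1}\phi_\rho\,d\rho\Big|,\qquad H_\tau=H\big(\Pi(\tau,\rho_0),\Pi(\tau,\rho_1)\big).$$
By Plackett's (1954) identity, the diagonal cells have derivative $\phi_\rho$ in $\rho$, and the other two have derivative $-\phi_\rho$. So each cell changes by exactly $\Delta$.

**Lemma S1.**

*(a) $\mu_\rho\lesssim\phi_\rho/A_\rho$.*

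*(b) If $\rho$ lies between $\rho_0$ and $\rho_1$ and $|\rho-\rho_i|A_i\le1$, then $A_\rho\asymp A_i$ and $\phi_\rho\asymp\phi_i$.*

*(c) $H_\tau^2\gtrsim\psi_i(\tau)$ for $i=0,1$.*

*(d) If $\Delta>\mu_0+\mu_1$, then $\min\{\Phi(-|\tau_1|),\Phi(-|\tau_2|)\}\le12H_\tau^2$.*

*(e) If the finite sets $T_1,T_2$ each have at most two points in every interval $[m,m+1)$, $m\in\mathbb Z$, then $\sum_{T_1\times T_2}\psi_i\lesssim\max_{T_1\times T_2}\psi_i$.*

*Proof.* (a) Take the quadrant at $\tau$ that opens in the directions $\operatorname{sign}a_1$ and $\operatorname{sign}a_2$. At coordinatewise distances $x_1,x_2\ge0$ from its corner, the density is at most $\phi_\rho\exp(-|a_1|x_1-|a_2|x_2-|x|^2/4)$. Integrate this bound.

(b) The resolvent identity gives $|a(\rho)-a(\rho_i)|\lesssim|\rho-\rho_i|\,|a(\rho_i)|\le1$, so $A_\rho\asymp A_i$. The second claim follows from
$$|\partial_\rho\log\phi_\rho|=|a_1a_2+\rho/(1-\rho^2)|\lesssim A_\rho.$$

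(c) The smallest cell at $\rho_i$ alone gives
$$H_\tau^2\ge\frac{\Delta^2}{4\mu_i+2\Delta}.\tag{1}$$
By (b), $\Delta\gtrsim\phi_i\min(b,1/A_i)$. The right side of (1) increases in $\Delta$ and decreases in $\mu_i$, so (a) gives the claim.

(d) Here (1) yields $H_\tau^2\ge\Delta/6$. A cell that loses mass starts with at least $\Delta$, so the smallest initial cell gains mass. Similarly, the smallest final cell has lost mass. A gaining cell and a losing cell form a row or a column. Its total is $\mu_0+\mu_1+\Delta<2\Delta\le12H_\tau^2$.

(e) Write $V=-\log\psi_i=\frac12\tau^\top S_{\rho_i}^{-1}\tau+u(\tau)$. Since $\log A_i$ is Lipschitz in $\tau$, the function $u$ has a Lipschitz constant $L_0\lesssim1$, uniformly in $b$.

Let $\tau^0$ be a point of $T_1\times T_2$ nearest the origin, and put $r=|\tau^0|$. For $|\tau|\ge C(r+1)$ we have $V(\tau)-V(\tau^0)\ge|\tau|$, so these points contribute $\lesssim\psi_i(\tau^0)$ in total. If $r$ is below a large constant, only $O(1)$ points remain.

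Otherwise, cover the annulus $r\le|\tau|\le C(r+1)$ by $O(1)$ axis-parallel squares of side $cr$. Since $|a|\ge|\tau|/2$, on each square one coordinate of $a$, say $a_1$, has constant sign and modulus at least $L_0+1$. On that square, $V$ is monotone in $\tau_1$ with slope of modulus at least one. By geometric summation, the square contributes at most a constant times its extreme column of points.

Along a column, $V$ is a quadratic of curvature at least one plus an $L_0$-Lipschitz function. It therefore increases at rate at least one away from an interval of length $2(L_0+1)$. So the column sum is at most a constant times its largest term. ∎

### S2. Proof of Theorem 3.1

Put $D^2=\sum_{j<k}h_{jk}^2$. Hellinger distances converge along increasing $\sigma$-fields, and countably many events $\{X_j\le x\}$ generate $\sigma(X)$. We may thus assume that every $\Gamma_j$ is finite.

**Step 1: trimming.** Let $\eta_j=\max_{k\ne j}h_{jk}^2$. Delete from $\Gamma_j$ every $t$ with $\Phi(-|t|)\le12\eta_j$, and merge the corresponding categories. If $t_j$ is the smallest modulus of a deleted threshold, the merged variable determines $X_j$ on $\{|Z_j|<t_j\}$.

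One fixed map therefore reconstructs $X$ from the merged vector, with error probability at most $24\sum_j\eta_j\le48D^2$ under either model. Since $H^2\le2\,\mathrm{TV}$, merging reduces $H$ by at most $CD$. It suffices to treat the merged vector, for which Lemma S1(d) gives
$$\Delta\le\mu_0+\mu_1\qquad\text{for all }j<k\text{ and }\tau\in\Gamma_j\times\Gamma_k.\tag{2}$$
Here $\rho_0=\Sigma_{jk}$ and $\rho_1=\Sigma'_{jk}$. Variables that have become constant can be omitted.

**Step 2: smoothing.** Let $B=\Sigma'-\Sigma$ and $\lambda=1/(2\kappa)$. For $u\in[0,1]$, represent $Z\sim N(0,\Sigma+uB)$ as $W+\sqrt\lambda\,\xi$, where $W$ is Gaussian and $\xi\sim N(0,I)$ is independent of it. Put $m_j=E[\xi_j\mid X_j,W_j]$. Given $W$, the $m_j$ are independent and centered.

The logarithmic derivative of $P(X_j=x\mid W_j)$ in $W_j$ is $\lambda^{-1/2}m_j$. Since $B$ has zero diagonal, Gaussian interpolation shows that the mass function $p_u$ of $X$ satisfies
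$$\partial_up_u(x)=\lambda^{-1}E\Big[1\{X=x\}\sum_{j<k}B_{jk}m_jm_k\Big].\tag{3}$$

With $z_j=\operatorname{dist}(W_j,\Gamma_j)/\sqrt\lambda$, we have
$$E[\,|m_j|\mid W]\lesssim\phi(z_j),\qquad E[m_j^2\mid W]\lesssim(1+z_j)\phi(z_j).\tag{4}$$
This is immediate if $z_j\le1$. Otherwise, the category containing $W_j$ includes $\{|\xi_j|<z_j\}$ and has conditional probability at least $1/2$. On this category $|m_j|\le4\phi(z_j)$, because $\xi_j$ is centered. On the other categories, Jensen's inequality bounds the moments of $m_j$ by those of $\xi_j1\{|\xi_j|\ge z_j\}$.

Let $T_j$ consist of the smallest and largest point of $\Gamma_j$ in each interval $[m,m+1)$. If $\operatorname{dist}(W_j,\Gamma_j)\ge1$, a nearest threshold belongs to $T_j$. Otherwise $\operatorname{dist}(W_j,T_j)\le2$. Hence (4) remains valid with $T_j$ in place of $\Gamma_j$.

For $\tau\in T_j\times T_k$, let $E_\tau$ be the event that $\tau$ is the point of this set nearest $(W_j,W_k)$. Put $\rho=\Sigma_{jk}+uB_{jk}$. Then
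$$E[\,|m_jm_k|;E_\tau]\lesssim\phi_\rho,\qquad E[m_j^2m_k^2;E_\tau]\lesssim\phi_\rho A_\rho.\tag{5}$$
The first bound follows from (4) and the convolution formula
$$E\Big[\phi\Big(\frac{\tau_1-W_j}{\sqrt\lambda}\Big)\phi\Big(\frac{\tau_2-W_k}{\sqrt\lambda}\Big)\Big]=\lambda\phi_\rho.$$
In the second bound, the same formula acquires the factor $E[(1+|\xi_j|)(1+|\xi_k|)\mid(Z_j,Z_k)=\tau]$. This factor is $\lesssim A_\rho$, because the conditional law of $(\xi_j,\xi_k)$ has mean $\sqrt\lambda\,a(\rho)$ and covariance at most $I$.

**Step 3: integration.** For each pair with $B_{jk}\ne0$, call $\tau$ *near* if $b\min(A_0,A_1)\le1$, and *far* otherwise. Split $\sum B_{jk}m_jm_k=Y_1+Y_2$ by restricting each term to its near and far events $E_\tau$, respectively.

Terms from different pairs are orthogonal given $W$. By (5) and Lemma S1(b), uniformly in $u$,
$$EY_1^2\lesssim\sum_{j<k}\sum_{\tau\text{ near}}b^2\phi_\rho A_\rho\lesssim\sum_{j<k}\sum_{\tau}(\psi_0+\psi_1).$$
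By (5), (2) and Lemma S1(a),
$$\int_0^1E|Y_2|\,du\lesssim\sum_{j<k}\sum_{\tau\text{ far}}\Delta\lesssim\sum_{j<k}\sum_\tau(\psi_0+\psi_1).$$
Parts (e) and (c) of the lemma bound both right sides by $CD^2$. Thus (3) splits as $\partial_up_u=f_u+k_u$, where
$$\int_0^1\sum_x\frac{f_u(x)^2}{p_u(x)}\,du\lesssim D^2,\qquad\int_0^1\sum_x|k_u(x)|\,du\lesssim D^2.$$

Fix $x$ and put $v=\int_0^1|k_u|\,du$. Differentiate $\sqrt{p_u+v}$ and use $0\le\sqrt{p+v}-\sqrt p\le\sqrt v$ to obtain
$$|\sqrt{p_1}-\sqrt{p_0}|\le\frac12\int_0^1\frac{|f_u|}{\sqrt{p_u}}\,du+\frac32\sqrt v.$$
Squaring and summing over $x$ proves the theorem. ∎

### S3. Proofs of Theorem 3.2 and Corollary 3.3

**Changing thresholds.** For $|\rho|\le1-1/\kappa$, we claim that
$$H\big(\Pi(\tau,\rho),\Pi(\tau',\rho)\big)\lesssim\sum_{i=1}^2H\big(\operatorname{Ber}(\Phi(\tau_i)),\operatorname{Ber}(\Phi(\tau_i'))\big).\tag{6}$$
Apply Step 2 above to the table. Its score for $\tau_1$ is $-\lambda^{-1/2}E[m_1\mid X]$. By (4) and the convolution argument, its Fisher information is at most
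$$\lambda^{-1}Em_1^2\lesssim(1+|\tau_1|)\phi(\tau_1)\lesssim\frac{\phi(\tau_1)^2}{\Phi(\tau_1)\Phi(-\tau_1)}.$$
The last expression is the information in the Bernoulli margin. Hellinger distance is at most half the Fisher length of a path. For the Bernoulli family, Fisher length is at most $\pi$ times Hellinger distance. Moving one threshold at a time proves (6), and infinite thresholds follow by continuity.

**Part (a).** We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of events with shatter coefficient $\mathbb S$, they give, with probability at least $1-\alpha$,
$$\sup_E\big|\sqrt{P_n(E)}-\sqrt{P(E)}\big|\le2\sqrt{\frac{\log\mathbb S(2n)+\log(8/\alpha)}{n}}.$$
Quadrants in pairs of coordinates have $\mathbb S(2n)\le4d^2(2n+1)^2$. On this event, every empirical table is within Hellinger distance $r_0\lesssim\sqrt{\log(nd/\alpha)/n}$ of its population table, and the same holds for its margins.

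By (6), replacing $\hat\tau$ by the population thresholds changes any model table by at most $Cr_0$. Choose $C_0$ so that $r_n\ge(1+C)r_0$. Then $\Sigma$ is retained, which proves parsimony. Every retained $\Sigma'$ has $\max h_{jk}\le2r_n$. If $2r_n<\delta(\Sigma)$, no rival is retained and the output is $G(\Sigma)$.

**Part (b).** The event that the output is $G(\Sigma)$ has probability at least $3/4$ under $\Sigma$ and at most $1/4$ under a rival with the same margins. Hence
$$1/2\le\mathrm{TV}(P_\Sigma^n,P_{\Sigma'}^n)\le\sqrt n\,H(P_\Sigma,P_{\Sigma'}).$$
Now apply Theorem 3.1. ∎

**Proof of Corollary 3.3.** Let $t=\Phi^{-1}(1-p)$, so that $t^2\sim2\log(1/p)$. We show that $h_{jk}^2=p^{e_{jk}+o(1)}$, locally uniformly over $\Sigma'_{jk}\ne\Sigma_{jk}$. Note that $H_\tau^2\le4\Delta$.

- In Case I, the table at $\tau=0$ gives $h_{jk}$ a positive lower bound.
- In Case II, $\Delta\le p$. At $\tau=(t,\rho_0t)$ we have $a(\rho_0)=(t,0)$, so Lemma S1(c) gives $H_\tau^2\gtrsim\phi(t)/t\asymp p$ for small $p$.
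- In Case III, $\tau=(t,t)$, $\phi_\rho\asymp e^{-t^2/(1+\rho)}$ and $A_\rho\asymp t^2$. Use $4\Delta$ for the upper bound, and Lemma S1(c) at the larger correlation for the lower bound.

A rival that nearly attains the supremum gives $\delta(\Sigma)^2\le p^{e(\Sigma)-\epsilon/2}$ for small $p$. Conversely, every rival has a neighborhood on which some fixed pair satisfies $h_{jk}^2\ge p^{e(\Sigma)+\epsilon/2}$ for small $p$. The set $\mathcal A(\Sigma)$ is compact, because $\mathcal M$ is compact and the graph is locally constant on it. A finite subcover gives $\delta(\Sigma)^2\ge p^{e(\Sigma)+\epsilon/2}$. Theorem 3.2 completes the proof. ∎

### S4. Proof of Lemma 4.1

Constants here are universal. Put $t=\log(d/\alpha)+\log\log n$. We compare scores with latent values by the coupling argument of Zhao (2026).

The distance $\|\hat Z_{\cdot a}-Z_{\cdot a}\|_2$ is the distance of the sorted latent column from its mean. It is a 1-Lipschitz function of that column, and its mean square is the sum of the variances of $n$ normal order statistics. This sum is at most $nEW_2^2$, where $W_2$ is the Wasserstein distance between $N(0,1)$ and its empirical measure. Bobkov and Ledoux (2019) proved that $EW_2^2\lesssim(\log\log n)/n$. Gaussian concentration therefore gives
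$$\max_{a\in Q}\|\hat Z_{\cdot a}-Z_{\cdot a}\|_2\lesssim\sqrt t.\tag{7}$$

Given the set of cases of $j\in R$, the corresponding $Z_{ia}$ are independent with mean $\Sigma_{ja}M(p_j)$. They are 1-sub-Gaussian about this mean, since a normal variable conditioned on a half-line is strongly log-concave. Hence
$$\Big|N_j^{-1}\sum_{i:X_{ij}=1}Z_{ia}-\Sigma_{ja}M(p_j)\Big|\lesssim\sqrt{t/N_j}.\tag{8}$$
With $x_j=\log(N_j/(np_j))$, the binomial Chernoff bound gives $N_j(x_j-1+e^{-x_j})\lesssim t$ when $N_j\ge1$. Thus
$$|x_j|\lesssim\sqrt{t/N_j}+t/N_j.\tag{9}$$
Bernstein's inequality gives $|n^{-1}\sum_iZ_{ia}Z_{ib}-\Sigma_{ab}|\lesssim\sqrt{t/n}+t/n$ for $a,b\in Q$. By a union bound, all these inequalities hold together with probability at least $1-\alpha$.

Suppose $\nu>0$. By clipping, we may also assume $t\le\nu$. Since $\nu\le n$, the Case I bound follows from (7) and Cauchy–Schwarz. The same two facts show that (8) persists with $\hat Z$ in place of $Z$.

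For $\tau=\Phi^{-1}(1-q)$, differentiation gives
$$-\frac{dM(q)^2}{d\log q}=2M(q)\{M(q)-\tau\}=2\{1-\operatorname{Var}(Z_1\mid Z_1>\tau)\}\in[0,2].$$
With $\hat M=M(N_j/n)$, it follows that $|M(p_j)/\hat M-1|\le2|x_j|/\hat M^2$. Moreover, $\hat M^2\gtrsim\log(n/N_j)\ge\log2$. Combining these facts with (8) and (9),
$$|\hat\Sigma_{ja}-\Sigma_{ja}|\lesssim\sqrt{\frac{t}{N_j\hat M^2}}+\frac{t}{N_j\hat M^2}\lesssim\sqrt{t/\nu}.\qquad∎$$

### S5. Proof of Theorem 4.2

**Part (a).** This follows from Sullivant et al. (2010). We give a direct calculation, which is needed again in S6.

Take $r(S)$ disjoint paths from $S$ to $Q$, with starting vertices $S_0$, end vertices $Q_0$ and vertex set $P$. Let $\Theta=I-A$. Jacobi's identity gives
$$\det(\Theta^{-1})_{S_0Q_0}=\pm f/\det\Theta,\qquad f=\det\Theta_{Q_0^c,S_0^c}.\tag{10}$$
View $f$ as a polynomial in the weights of the path edges. It has degree at most two in each.

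A term of the determinant is a system of arcs in which vertices of $S_0$ have no incoming arc and vertices of $Q_0$ have no outgoing arc. All other in- and out-degrees equal one. If such a system uses every path edge exactly once, it must traverse each path forward from $S_0$. On $P^c$ it is an arbitrary permutation. Therefore
$$\text{the coefficient of }\prod_{e\text{ on the paths}}A_e\ \text{ in }f\ \text{ is }\ \pm\det\Theta_{P^cP^c}\ne0.\tag{11}$$
So $f$ is a nonzero polynomial. There are finitely many sets $S$, which proves (a).

**Part (b).** Constants may now depend on $s$. Write $\gamma=\gamma(\Sigma)$, $\varepsilon=\|\Sigma'-\Sigma\|_Q$ and $\eta=(s+1)\kappa\sqrt d\,\varepsilon/\gamma$. We must prove $\|\Omega'-\Omega\|\lesssim d\eta$, so we may assume that $d\eta$ is below a small constant. All minors of a correlation matrix have modulus at most one, and in particular $\gamma\le1$.

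Let $V=\Omega'\Sigma$. For $j\in R$ and $a\in Q$,
$$|V_{ja}|=|(\Omega'(\Sigma-\Sigma'))_{ja}|\le\kappa\sqrt d\,\varepsilon\le\eta.\tag{12}$$
Let $S_j$ be the support of row $j$ of $\Omega'$. Let $\operatorname{ne}[k]$ consist of $k$ and its neighbors in $G$.

**Step 1: small entries.** For $j,k\in R$, we claim that $|V_{jk}|\le\eta$ in each of two situations:

1. $|S_j|\le\deg(k)+1$ and $S_j\ne\operatorname{ne}[k]$.
2. $S_j=\operatorname{ne}[l]$ for some $l\in R\setminus\{k\}$.

Write $S=S_j$ and $r=r(S)$. It suffices to find $r$ vertices that meet every path from $S$ to $Q\cup\{k\}$. Indeed, the Markov property then gives $\operatorname{rank}\Sigma_{S,Q\cup\{k\}}\le r$. By Cramer's rule, $\Sigma_{Sk}$ is a combination of $r$ columns of $\Sigma_{SQ}$ with coefficients of modulus at most $1/\gamma$. The claim then follows from (12).

By Menger's theorem, some set $W$ of $r$ vertices separates $S$ from $Q$. Let $U$ be the set reachable from $S\setminus W$ in $G-W$. Then
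$$U\subseteq R,\qquad\partial U\subseteq W,\qquad S\subseteq U\cup W.$$

In situation 1, the set $S$ itself works if $r=|S|$. Otherwise $r\le|S|-1\le\deg(k)$. If $k\in U$, Assumption 4.1 forces $U=\{k\}$. Then $W=\partial\{k\}$ and $S=\operatorname{ne}[k]$, which is excluded. So $k\notin U$, and $W$ works.

In situation 2, the boundary of $U\cup\{l\}$ lies in $W$, so Assumption 4.1 gives $r\ge\deg(l)$. The neighbors of $l$ separate $S$ from $Q\cup\{k\}$. Hence $r=\deg(l)$, and these neighbors work.

**Step 2: matching rows.** The singular values of $V$ are at least $\kappa^{-2}$. Setting its entries of modulus at most $\eta$ to zero changes it by at most $d\eta$ in norm, so the rows indexed by $R$ stay independent. By (12), these rows now vanish on $Q$. Hence some permutation $\pi$ of $R$ has $|V_{j\pi(j)}|>\eta$ for all $j\in R$.

By situation 1, either $|S_j|>\deg(\pi(j))+1$ or $S_j=\operatorname{ne}[\pi(j)]$. Sum over $j$ and use $\operatorname{size}G(\Sigma')\le\operatorname{size}G$. The second alternative must hold for every $j$. Situation 2, (12) and $\Omega'=V\Omega$ now give
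$$\|\Omega'_{j\cdot}-V_{j\pi(j)}\Omega_{\pi(j)\cdot}\|_2\le\kappa\sqrt d\,\eta.\tag{13}$$

**Step 3: $\pi$ is the identity.** Suppose not. Among the points moved by $\pi$, choose $j$ maximizing $\Omega'_{jj}/\Omega_{jj}$, and put $k=\pi(j)$. Coordinates $j$ and $k$ of (13) yield
$$|\Omega'_{jj}\Omega_{kk}-\Omega'_{jk}\Omega_{kj}|\lesssim\sqrt d\,\eta.$$
Partial correlations have modulus at most $1-\kappa^{-2}$. By the choice of $j$,
$$|\Omega'_{jk}\Omega_{kj}|\le(1-\kappa^{-2})\sqrt{\Omega'_{jj}\Omega'_{kk}\Omega_{jj}\Omega_{kk}}\le(1-\kappa^{-2})\Omega'_{jj}\Omega_{kk}.$$
The preceding difference is therefore at least $\kappa^{-4}$, a contradiction.

**Step 4: scaling.** We have shown that $\Omega'_{R\cdot}=D\,\Omega_{R\cdot}+E$, with $D$ diagonal and $\|E\|\lesssim d\eta$. Put $K=\Omega_{RR}^{-1}$ and $K'=(\Omega'_{RR})^{-1}$. Then $K=K'D+K'E_{RR}K$.

The unit diagonal of $\Sigma$ gives $K_{jj}=1-\Sigma_{jQ}\Sigma_{QQ}^{-1}\Sigma_{Qj}$, and likewise for $K'$. Hence $|K_{jj}-K'_{jj}|\lesssim d\varepsilon$. Since $K'_{jj}\ge1/\kappa$, we get $\|D-I\|\lesssim d\eta$, and so $\|\Omega'_{R\cdot}-\Omega_{R\cdot}\|\lesssim d\eta$. The remaining block follows from $\Omega_{QQ}=\Sigma_{QQ}^{-1}+\Omega_{QR}K\Omega_{RQ}$. ∎

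### S6. Proof of Theorem 4.3

On the event of Lemma 4.1 with $\nu>0$, the true matrix is feasible in Definition 4.2. The selected $\Sigma'$ thus has no larger size and satisfies $\|\Sigma'-\Sigma\|_Q\le2\varepsilon_n$. Two members of $\mathcal M$ with $\|\Omega'-\Omega\|<\beta$ have the same graph. By Theorem 4.2, $\hat G=G$ provided that
$$\varepsilon_n<c(\kappa,s)\,\beta\,\gamma(\Sigma)\,d^{-3/2}.\tag{14}$$

**Part (a).** If $1\le N_j\le n/2$ for all $j\in R$, then $\nu\gtrsim\log n$. So $\varepsilon_n^2=O(\log\log n/\log n)$, and (14) eventually holds.

**Part (b).** Constants may depend on $s$, $\beta$ and the weight density. The eigenvalues of $\Theta=I-A$ lie in $[1/2,3/2]$, and $1\le(\Theta^{-1})_{jj}\le2$. Hence $\Sigma\in\mathcal M(3,\beta)$.

We use two standard properties of random regular graphs, each holding with probability tending to one.

- For some $\theta=\theta(s)\in(0,1]$, every $U$ with $|U|\le d/2$ has $|\partial U|\ge\theta|U|$ (Bollobás, 1988).
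- For any fixed $m$, no set of at most $m$ vertices spans more edges than it has vertices (Wormald, 1999).

**Step 1: Assumption 4.1.** Suppose $U\subseteq R$ has $|U|\ge2$ and $|\partial U|\le s$. The complement of $U\cup\partial U$ contains at least two vertices of $Q$. Let $Y$ be the smaller of $U$ and this complement. Then $|\partial Y|\le s$, and so $2\le|Y|\le s/\theta$.

At least $(s-1)|Y|$ edges meet $Y$, and at least $2s-1$ do if $|Y|=2$. For $s\ge4$, this is more than $|Y|+s\ge|Y\cup\partial Y|$. That contradicts the second property.

**Step 2: short paths.** We show that every $S$ with $|S|\le s+1$ has $r(S)$ disjoint paths to $Q$ of total length $O(\log d)$. Use the usual flow network, in which each vertex is split into two nodes joined by an arc of unit capacity.

Suppose we have fewer than $r(S)$ paths, using $\ell$ vertices in all. An augmenting path exists. Let $U_t$ be the set of vertices with a node within residual distance $t$ of the source. From an unused vertex, the search reaches all its neighbors within two steps. Hence
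$$|U_{t+2}|\ge(1+\theta)\min(|U_t|-\ell,\lfloor d/2\rfloor).$$
The search gains a node at every step until it reaches the sink, and it grows geometrically once $|U_t|\ge4\ell/\theta$.

Suppose $d\ge C(\ell+1)$. After $O(\ell+\log d)$ steps, the search has reached the sink or more than $d/2+\ell$ vertices. The same holds for the backward search from the sink. If neither has finished, the two searches meet at an unused vertex. So some augmenting path has length $O(\ell+\log d)$, and this is trivially true if $d<C(\ell+1)$. At most $s+1$ augmentations are needed, which proves the claim.

**Step 3: a bound on $\gamma$.** Apply (10) to these paths and condition on all weights off them. Put $\tilde f=f/\det\Theta_{P^cP^c}$. Fischer's and Hadamard's inequalities give $\det\Theta\le\det\Theta_{P^cP^c}$, so
$$|\det\Sigma_{S_0Q_0}|\ge2^{-(s+1)}|\tilde f|.$$

Let $q(x)=q_0+q_1x+q_2x^2$ with $q_1\ne0$. By Remez's inequality, the set $\{x\in[-1,1]:|q(x)|\le t\max_i|q_i|\}$ has measure $O(\sqrt t)$. Hence $E|q(A_e)|^{-1/4}\le C|q_1|^{-1/4}$.

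Integrate the path weights one at a time and use (11). This gives $E|\tilde f|^{-1/4}\le C^{O(\log d)}=d^{O(1)}$. Markov's inequality and a union bound over at most $d^{s+1}$ sets yield $\gamma(\Sigma)\ge d^{-K_1}$ with probability at least $1-1/d$, for a constant $K_1$.

**Step 4: sample size.** If $np\ge d^K$, then with probability tending to one all $N_j$ lie in $[np/2,n/2]$. In that case $\nu\gtrsim np\log(1/p)$. Since $\log\log n\le\log(np)+\log(1/p)$, we get $\varepsilon_n^2\lesssim\log(np)/(np)$. For large $K$, this implies (14). ∎

### S7. Proof of Theorem 4.4

**Part (a).** Constants may depend on $\kappa,\beta,s,L$. Chernoff's bound gives
$$P(N_j\le c_\epsilon np)\le\exp\{-np(1-c_\epsilon+c_\epsilon\log c_\epsilon)\},$$
which is $o(1/d)$ for a small constant $c_\epsilon>0$. Also $P(N_j>n/2)=o(1/d)$. So with probability tending to one, $\nu\gtrsim c_\epsilon np\log(1/p)$. Lemma 4.1 with $\alpha=1/d$ then gives $\|\hat\Sigma-\Sigma\|_Q\to0$ in probability.

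**Step 1: a local tree.** Let $q=1-\kappa^{-2}$. The series $\Sigma=\kappa^{-1}\sum_{m\ge0}(I-\Omega/\kappa)^m$ shows that $|\Sigma_{uv}|\le\kappa q^{\operatorname{dist}(u,v)}$.

Fix a large even constant $r\ge L$, take $g\ge2r+1$, and put $\eta=2\kappa q^{r/2}$. For $j\in R$, the ball $B$ of radius $r$ around $j$ induces a tree. Let $\Lambda=\Omega_{BB}^{-1}$, extended by zeros. If $\operatorname{dist}(j,u)\le r/2$, row $u$ of the series for $\Sigma$ and for $\Lambda$ agree through order $r/2$. For such $u$ and every $v$,
$$|\Sigma_{uv}-\Lambda_{uv}|\le\eta.\tag{15}$$

The correlations $\varrho$ of $\Lambda$ multiply along paths of the tree. On an edge, the correlation has modulus at least that of the partial correlation, hence at least $\beta/\kappa$. For $a,k\in B$, let $w$ be the vertex at which the paths between $a$, $j$ and $k$ meet. Then
$$\frac{\Lambda_{ka}}{\Lambda_{ja}}=\theta_a\frac{\Lambda_{jk}}{\Lambda_{jj}},\qquad\theta_a=\varrho_{jw}^{-2}\ge1.\tag{16}$$
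Here $\theta_a=1$ if $j$ separates $a$ from $k$. For $k\notin B$, both sides vanish and we take $\theta_a=1$.

**Step 2: Case III entries.** Put $b_0=(\beta/\kappa)^L/(4\kappa)$. Call $a\in Q$ a *candidate* for $j$ if $|\hat\Sigma_{ja}|\ge2b_0$. For $k\in R\setminus\{j\}$, let $\tilde\Sigma_{jk}$ be the ratio $\hat\Sigma_{ka}/\hat\Sigma_{ja}$ of smallest modulus among the candidates. Complete $\tilde\Sigma$ with $\hat\Sigma$ and a unit diagonal.

Choose $r$ so that $2\eta\le b_0$, and work on the event $\|\hat\Sigma-\Sigma\|_Q\le\eta$. Every candidate has $|\Sigma_{ja}|\ge b_0$, so it lies within distance $r/2$ of $j$. By (15), its ratio equals the quantity in (16) up to $O(\eta)$.

The two continuous endpoints of the short path through $j$ have $|\Lambda_{ja}|\ge4b_0$, so both are candidates. They lie in different branches at $j$, so at least one has $\theta_a=1$. Since all $\theta_a\ge1$, the ratio of smallest modulus equals $\Lambda_{jk}/\Lambda_{jj}+O(\eta)$. Another use of (15) gives
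$$\max_{j,k}|\tilde\Sigma_{jk}-\Sigma_{jk}|\le C\eta,$$
where $C$ does not depend on $r$.

**Step 3: inversion.** We argue as for CLIME (Cai et al., 2011). The columns of $\Omega$ have $\ell_1$-norm at most $J=\kappa\sqrt{s+1}$. For each $j\in[d]$, find by linear programming a vector $\omega$ with
$$\|\omega\|_1\le J,\qquad\|\tilde\Sigma\omega-e_j\|_\infty\le CJ\eta,$$
where $e_j$ is the $j$th unit vector. The true column is feasible. Every solution satisfies $\|\Sigma\omega-e_j\|_\infty\le2CJ\eta$, and hence $\|\omega-\Omega e_j\|_\infty\le2CJ^2\eta$. For large $r$ this is below $\beta/2$, so thresholding at $\beta/2$ recovers the graph.

**Part (b).** Fix $\Sigma\in\mathcal T$ with graph $G$, and draw a sample from it. Let $U$ be the set of rare variables with no case. Then
$$E|U|=|R|(1-p)^n\ge d^{\epsilon-o(1)}\to\infty.$$

The indicator of $j\in U$ is the same function $f$ of the $j$th latent column for each $j\in R$. Expand $f$ in Hermite polynomials, as in Guo and Zhang (2022). The covariance of two such indicators is $\sum_{m\ge1}w_m\Sigma_{jk}^m$, where $w_m\ge0$ and $\sum w_m=\operatorname{Var}f$. Every entrywise power of $\Sigma$ has norm at most $\kappa$. Hence $\operatorname{Var}|U|\le\kappa E|U|$, and $|U|\to\infty$ in probability.

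Now relabel the rare variables by an independent uniform permutation, which preserves $\mathcal T$. Composing this relabeling with a uniform permutation $\sigma$ of $U$ changes neither its distribution nor the observed data. Given the original sample, the success probability of any estimator is therefore at most
$$\max_{G'}P(\sigma G=G')=P(\sigma G=G).$$

Take $u\in U$ and a neighbor $v$ of $u$. If $\sigma G=G$, then $\sigma(u)$ is one of the at most $s$ neighbors of $\sigma(v)$. This has probability at most $s/(|U|-1)$. So the success probability averaged over relabelings tends to zero, and hence so does the worst-case success probability. ∎
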